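\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\dist}{\mathit{dist}}

\begin{document}

\title{Improved Bounds on the Strong Price of Anarchy\\ in Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study strong equilibria in the network creation game (NCG) and in its penalized version (PCG). Each of $n$ players buys edges at price $\alpha$ and pays in addition the sum of his distances to the others. In the PCG an unreachable player counts as a finite distance $\beta$. Brandes, Hoefer and Nick bounded the strong price of anarchy of the PCG by 4. We show that its supremum over all PCGs is exactly 2, a value approached by games with two players. For $n \ge 3$ and $\beta \ge 7/4$ we prove an upper bound of $13/8$ for every $\alpha$. This includes the NCG, for which the known bounds were 2 from above and $3/2$ from below. We also improve the lower bound, by constructing strong equilibria whose cost approaches $139/92 > 1.51$ times the optimum. Thus, the worst-case strong price of anarchy of the NCG lies between $139/92$ and $13/8$, and neither of the earlier bounds is tight.
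\end{abstract}

\section{Introduction}

Many networks have no designer. Their links are set up by participants who weigh the price of a connection against the benefit of being close to others. A standard model for this process is the network creation game (NCG) of Fabrikant et al.~\cite{Fabri03}. The players are the vertices of a graph, they buy incident edges at price $\alpha$, and each of them minimizes his expenses plus his total distance to the other players. Most work on the NCG concerns Nash equilibria. These are trees for $\alpha > 2n$, as shown by Dippel and Vetta~\cite{Dippel24}, and they are within a constant factor of the optimum for most edge prices~\cite{Albers06,Demaine07}. Recently, however, Alimi et al.~\cite{Alimi26} showed that no constant factor holds for all prices.

The picture changes when players can coordinate. In a \emph{strong equilibrium}~\cite{Aumann59} no coalition has a deviation from which all its members profit, and the \emph{strong price of anarchy} compares the worst such state to a social optimum. Andelman, Feldman and Mansour~\cite{Andelman09} proved that this ratio is at most 2 in the NCG. Janus and de Keijzer~\cite{Janus17} found strong equilibria for which it tends to $3/2$. Brandes, Hoefer and Nick~\cite{Brandes08} introduced the \emph{penalized game} (PCG), in which disconnected pairs are charged a finite penalty $\beta$. They showed that Nash equilibria of the PCG can be a factor $\Theta(n)$ away from the optimum, while the strong price of anarchy is at most 4. To our knowledge, none of these three bounds on the strong price of anarchy has been improved.

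In this paper we improve all three. Theorem~\ref{theo:main} shows that the strong price of anarchy of every PCG is less than 2, and that games with two players come arbitrarily close to this value. For $n \ge 3$ and $\beta \ge 7/4$, and in particular for the NCG, it gives a bound of $13/8$. The condition on $\beta$ is used only when the empty network is optimal. Theorem~\ref{theo:lower} raises the lower bound for the NCG to $139/92$.

The model and the earlier results that we use are given in Section~\ref{sect:model}. There we also observe that non-empty disconnected strong equilibria require $\beta < 7$, which confirms a conjecture from~\cite{Brandes08} in the case of strong equilibria. Section~\ref{sect:structure} contains the two main tools. The first is a deviation in which the players with high cost form a star and share the edges to the remaining players according to what each can afford. It works well for $\alpha \le 2n$. The second is a structural analysis of trees, which shows that their average distance in a strong equilibrium is below $9/2$. In Section~\ref{sect:upper} we derive the upper bounds, and in Section~\ref{sect:lower} the lower bound. Section~\ref{sect:conclude} lists the questions that remain open.

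\section{The Model and Initial Results}
\label{sect:model}

There is a set $V$ of $n \ge 2$ players, and we write $N = n-1$. In a state $s$ each player $u$ buys edges to a set $s_u \subseteq V \setminus \{u\}$ of size $k_u = |s_u|$. We call $u$ a \emph{buyer} if $k_u \ge 1$. The edges form an undirected graph $G_s$, and the cost of $u$ is
\[
c_u(s) = \alpha k_u + D(u), \qquad \mbox{where } D(u) = \sum_{w \neq u} \dist(u,w).
\]
Here $\alpha > 0$, and $\dist$ is the distance in $G_s$. For players in different components it is defined to be $\beta > 1$. The NCG is the case $\beta = \infty$, and all our upper bounds include this case. The social cost is $c(s) = \sum_u c_u(s)$, and $s^*$ denotes a state that minimizes it.

A state is a \emph{strong equilibrium (SE)} if no non-empty coalition can change its strategies so that the cost of every member strictly decreases. It is a \emph{Nash equilibrium (NE)} if this holds for coalitions of size one. In a NE no edge is bought twice. The strong price of anarchy of a game that has a SE is the maximum of $c(s)/c(s^*)$ over its SE.

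We use two elementary facts about connected graphs. First,
\begin{equation}
  \label{eq:degree}
  D(u) \ge 2N - \deg(u),
\end{equation}
with equality if and only if all vertices are within distance 2 of $u$. Second, if $\{u,w\}$ is a bridge with $\sigma$ vertices on the side of $u$, then
\begin{equation}
  \label{eq:bridge}
  D(u) = D(w) + n - 2\sigma.
\end{equation}
The empty state $s_\emptyset$ and a star $s_Z$ have cost $c(s_\emptyset) = \beta nN$ and $c(s_Z) = \alpha N + 2N^2$. Hence, $c(s_Z) \le c(s_\emptyset)$ if and only if $\alpha - 2 \le (\beta-2)n$. We rely on the following known results.

\begin{theorem}[Brandes, Hoefer and Nick~\cite{Brandes08}]
  \label{theo:BHN}
  In the PCG the following holds.
  \begin{enumerate}
  \item[(a)] For $\alpha \ge 2$ one of $s_Z$ and $s_\emptyset$ is a social optimum.
  \item[(b)] For $\beta > \alpha+1$ every NE is connected.
  \item[(c)] For $\beta > 2$ no non-singleton component of a disconnected NE is a tree.
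  \end{enumerate}
\end{theorem}

\begin{theorem}[Dippel and Vetta~\cite{Dippel24}]
  \label{theo:DV}
  For $\alpha > 2n$ every NE of the NCG is a tree.
\end{theorem}

A deviation inside a component does not affect the penalties for players outside of it. Therefore, every component of a SE is a connected SE of the PCG on its own players. It is then also a SE of the NCG on these players, so Theorem~\ref{theo:DV} applies to it. The next observation is implicit in~\cite{Brandes08}.

\begin{lemma}
  \label{lem:star}
  In every SE some player has cost at most $\alpha + 2N - 1$.
\end{lemma}

\begin{proof}
  Otherwise all players profit from forming a star in which the leaves buy the edges.
\end{proof}

It was conjectured in~\cite{Brandes08} that above a constant penalty there is no non-empty disconnected Nash or strong equilibrium. For strong equilibria this follows quickly from the results above.

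\begin{corollary}
  If a PCG has a non-empty disconnected SE, then $\beta < 7$.
\end{corollary}

\begin{proof}
  Assume $\beta > 2$ and take a component with $k \ge 2$ players. It is not a tree, so $\alpha \le 2k$. By Lemma~\ref{lem:star} it contains a player whose distances within the component sum to at most $\alpha + 2k - 3$. A player from another component does not profit from buying an edge to him. Hence, $\beta k \le \alpha + k + (\alpha + 2k - 3) < 7k$.
\end{proof}

\section{Cost and Structure of Strong Equilibria}
\label{sect:structure}

Joint deviations to shallow trees were already used by Andelman et al.~\cite{Andelman09}. In the form of Lemma~\ref{lem:star} such a deviation yields a single player of low cost. In this section we obtain estimates for all players together.

\subsection{General Graphs}

The first lemma does not require connectivity and does not depend on $\beta$.

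\begin{lemma}
  \label{lem:share}
  For $\alpha \ge 2$ every SE $s$ satisfies
  \[
  c(s) \le 2\alpha N + \frac52 N^2 - \frac32 N + 1.
  \]
\end{lemma}

\begin{proof}
  Number the players $0,\ldots,N$ such that their costs satisfy $c_0 \le \ldots \le c_N$, and let $L = \alpha + 2N - 1$. We have $c_0 \le c_1 \le L$, since otherwise players $1,\ldots,N$ profit from buying only an edge to player 0. We claim that
  \begin{equation}
    \label{eq:share}
    \sum_{i=1}^N c_i \le \sum_{i=1}^N (L + i - 1) + (\alpha-2)(N-1).
  \end{equation}
  This is clear if $c_i \le L + i - 1$ for all $i \ge 1$. Otherwise, let $t$ be minimal with $c_{t+1} > L + t$, and consider the coalition $K = \{t+1,\ldots,N\}$.

  Suppose that every member of $K$ removes his edges and buys an edge to player 0, and that for each of the players $1,\ldots,t$ one member buys an edge to this player. The resulting graph is connected. A member who buys $j$ of the latter $t$ edges has cost at most
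  \[
  (\alpha+1)(1+j) + 2(N-t-1) + 3(t-j) = L + t + (\alpha-2)j.
  \]
  For $i \in K$ let $j_i$ be the largest $j \in \{0,\ldots,t\}$ for which this value is less than $c_i$. It exists because $c_i > L+t$. If $\sum_{i \in K} j_i \ge t$, then the $t$ edges can be distributed so that every member profits. Hence, $\sum_{i \in K} j_i \le t-1$. In particular, $j_i < t$, and maximality yields $c_i \le L + t + (\alpha-2)(j_i+1)$ for all $i \in K$. Therefore,
  \[
  \sum_{i \in K} c_i \le \sum_{i \in K} (L+i-1) + (\alpha-2)\big((t-1) + (N-t)\big).
  \]
  As $c_i \le L+i-1$ for $1 \le i \le t$, this proves~(\ref{eq:share}). Adding $c_0 \le L$ we get
  \[
  c(s) \le (N+1)L + \frac{N(N-1)}{2} + (\alpha-2)(N-1),
  \]
  which equals the stated bound.
\end{proof}

The second lemma is useful when some player is close to all others. It sharpens the shortest path tree bound of Albers et al.~\cite{Albers06}. We remove blocking players from a coalition one at a time, a known technique that also underlies coalitional smoothness~\cite{Bachrach13}.

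\begin{lemma}
  \label{lem:rooted}
  Let $s$ be a connected SE, let $v$ be a player, and let $p$ be the number of players at distance at least 2 from $v$. Then
  \[
  c(s) \le N\big(\alpha + D(v)\big) + N^2 + \alpha p - \frac{p(p-1)}{2}.
  \]
\end{lemma}

\begin{proof}
  Fix a shortest path tree $T$ rooted at $v$, and let $t_u$ be the number of edges of $T$ bought by $u$. Then $c_v(s) = \alpha t_v + D(v)$. For $u \neq v$ define $b_u = \alpha t_u + N + D(v) - \dist(v,u)$. A neighbor $u$ of $v$ can remove all his edges outside $T$ and reach everybody through $v$, so $c_u(s) \le b_u$.

  Now let $K$ be a non-empty set of players at distance at least 2 from $v$. Suppose each member removes his edges outside $T$ and buys an edge to $v$. The tree $T$ is still present, and every member gets closer to $v$ by at least 1. Routing through $v$, a member $u$ has cost at most $b_u + \alpha - (|K|-1)$. As $s$ is a SE, this is an upper bound on $c_u(s)$ for some $u \in K$. We start with all $p$ such players, remove this member, and repeat until $K$ is empty. Summing up,
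  \[
  c(s) \le c_v(s) + \sum_{u \neq v} b_u + \alpha p - \frac{p(p-1)}{2}.
  \]
  The lemma follows with $\sum_u t_u = N$ and $\sum_u \dist(v,u) = D(v)$.
\end{proof}

\subsection{Trees}

Let $s$ be a SE for which $G_s$ is a tree. We root it at a centroid $r$, so every component of $G_s - r$ has at most $n/2$ vertices. These components are the \emph{branches}, and the child of $r$ in a branch is its \emph{top}. A branch is \emph{free} if its top buys the edge to $r$. A vertex $v \neq r$ is \emph{sponsored} if it has a child and the edge to its parent is bought by the parent. By $T_v$ we denote the subtree of $v$.

The first two properties below are standard for equilibrium trees (cf.~\cite{Fabri03,Bilo18}). The other two use coalitions.

\begin{lemma}
  \label{lem:structure}
  The tree has the following properties.
  \begin{enumerate}
  \item[(a)] Every edge not incident to $r$ is bought by the parent.
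  \item[(b)] If $w$ is a child of a sponsored vertex $v$, then $|T_w| \le |T_v|/2$.
  \item[(c)] No three sponsored vertices have pairwise disjoint subtrees.
  \item[(d)] For every branch $B$, at least $|B|$ vertices lie neither in $B$ nor in a free branch.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In all deviations of this proof every player keeps his number of edges.

  (a) If $u$ buys the edge to his parent $v \neq r$, he can redirect it to the parent of $v$. This changes his cost by $|T_v| - |T_u| - (n - |T_v|) < 0$.

  (b) If the parent of $v$ redirects his edge from $v$ to $w$, his cost changes by $|T_v| - 2|T_w|$.

  (c) Suppose there are three such vertices. In each of their subtrees take a deepest vertex $w_i$, its parent $v_i$, and the parent $p_i$ of $v_i$. By assumption and (a), $p_i$ buys the edge to $v_i$, and $v_i$ buys the edge to $w_i$. For $i=1,2,3$ let instead $v_i$ buy the edge to $p_i$, and let $p_i$ buy an edge to $w_i$. The only change in the graph is that each leaf $w_i$ moves from $v_i$ to $p_i$. It gets closer by 1 to the other two $v_j$ and to all $p_j$, and farther by 1 from $v_i$. Thus, each $v_i$ saves 1 and each $p_i$ saves 3, also if some of the $p_i$ coincide.

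  (d) Let $f$ be the number of these vertices. If no branch other than $B$ is free, then $f = n - |B| \ge |B|$. Otherwise, let the tops of all free branches other than $B$ redirect their edges from $r$ to the top of $B$. The cost of each of them changes by $f - |B|$, so $f \ge |B|$.
\end{proof}

\begin{theorem}
  \label{theo:tree}
  If a SE is a tree, then $\sum_v D(v) \le \frac92 n^2 - 8n$.
\end{theorem}

\begin{proof}
  For $n=2$ both sides equal 2, so let $n \ge 3$. For a vertex $u$ and an edge $e$ let $\sigma_e$ be the number of vertices that $e$ separates from $u$. Then $D(u) = \sum_e \sigma_e$ and
  \begin{equation}
    \label{eq:wiener}
    \sum_v D(v) = 2\sum_e \sigma_e(n - \sigma_e) = 2nD(u) - 2\sum_e \sigma_e^2.
  \end{equation}
  If the tree has depth at most 2, the choice $u = r$ gives $\sum_v D(v) \le 2N \cdot D(r) \le 4N^2 \le \frac92 n^2 - 8n$. So assume that the depth is at least 3.

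  Let $Y$ be the set of buyers other than $r$. By Lemma~\ref{lem:structure}(a) we have $|Y| \ge 2$. The number of players outside $Y \cup \{r\}$ is $N - |Y| = k_r + \sum_{y \in Y}(k_y - 1)$. Hence, $Y \cup \{r\}$ can deviate to a tree in which $r$ buys edges to $k_r$ of these players, and every $y \in Y$ buys edges to $r$ and to $k_y - 1$ of them. Edge costs do not change. The new distance sum of $r$ is $2N - |Y| - k_r$. This is less than $D(r)$ by~(\ref{eq:degree}), because $\deg(r) \le |Y| + k_r$ and the depth is at least 3. Thus, some $u \in Y$ does not profit, and with~(\ref{eq:bridge}) we get
  \[
  D(u) \le (2N - |Y| - k_r) + n - 2k_u \le 3n - 4 - k_r - 2k_u.
  \]
  We apply~(\ref{eq:wiener}) to this vertex $u$ and obtain
  \[
  \sum_v D(v) \le 6n^2 - 8n - 2R, \qquad \mbox{where } R = n(k_r + 2k_u) + \sum_e \sigma_e^2.
  \]
  It remains to show $R \ge \frac34 n^2$. We will use that
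  \begin{equation}
    \label{eq:aux}
    nz + x^2 \ge y^2 \qquad \mbox{for } x,z \ge 0 \mbox{ and } 0 \le y \le \min\{x+z,\, n/2\}.
  \end{equation}
  Indeed, if $x < y$, then $y^2 - x^2 = (y-x)(y+x) \le zn$.

  Let $B$ be the branch of $u$ and $b = |B| \le n/2$. The edge between $r$ and $B$ has $\sigma_e = n-b$. Let $q-1$ be the number of leaves to which $r$ buys an edge, so that $k_r + 2k_u \ge q$. Let $x$ be the total size of the branches other than $B$ with a sponsored top. Lemma~\ref{lem:structure}(d) shows $q + x \ge b$.

  \begin{description}
  \item[Case 1:] $u$ is not the top of $B$. As $u$ is a buyer, he is sponsored by Lemma~\ref{lem:structure}(a). By Lemma~\ref{lem:structure}(c) at most one branch contributes to $x$, and its edge to $r$ has $\sigma_e = x$. The edge from $u$ to his parent has $\sigma_e \ge n-b$. With~(\ref{eq:aux}) and $b \le n/2$ this gives
    \[
    R \ge nq + x^2 + 2(n-b)^2 \ge b^2 + 2(n-b)^2 \ge \frac34 n^2.
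    \]

  \item[Case 2:] $u$ is the top of $B$ and $k_r + 2k_u \ge b$. Then
    \[
    R \ge nb + (n-b)^2 = \frac34 n^2 + \left(b - \frac n2\right)^2.
    \]

  \item[Case 3:] $u$ is the top of $B$ and $k_r + 2k_u < b$. Then $q < b$, so another branch has a sponsored top. In addition, $u$ has a sponsored child, since otherwise $k_u \ge \max\{1,b-1\} \ge b/2$. By Lemma~\ref{lem:structure}(c) there is exactly one such branch $B'$ and exactly one such child $w$. We have $|B'| = x$ and $k_r \ge q$. All other children of $u$ are leaves, so $k_u + |T_w| \ge b$.

    If $u$ was sponsored, Lemma~\ref{lem:structure}(b) would give $k_u \ge b/2$. Hence, $B$ is free, and Lemma~\ref{lem:structure}(d) for $B'$ yields $q \ge x$. It follows that $q \ge b/2$. We now apply~(\ref{eq:aux}) twice, to get $n(q - b/2) + x^2 \ge b^2/4$ and $nk_u + |T_w|^2 \ge b^2$. Therefore,
    \begin{align*}
      R &\ge (nq + x^2) + (nk_u + |T_w|^2) + (n-b)^2\\
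      &\ge \frac{nb}{2} + \frac54 b^2 + (n-b)^2 = \frac34 n^2 + \frac{(3b-n)^2}{4}.
    \end{align*}
  \end{description}
  In all cases $R \ge \frac34 n^2$, which proves the theorem.
\end{proof}

\section{Strong Price of Anarchy}
\label{sect:upper}

We can now state the main result.

\begin{theorem}
  \label{theo:main}
  Let $s$ be a SE of a PCG or of a NCG.
  \begin{enumerate}
  \item[(a)] It holds that $c(s) < 2c(s^*)$. For the class of PCGs with $n=2$ the constant 2 is best possible.
  \item[(b)] If $n \ge 3$ and $7/4 \le \beta \le \infty$, then $c(s) \le \frac{13}{8}\, c(s^*)$.
  \end{enumerate}
\end{theorem}

For tightness in (a) let $n = 2$ and $\beta = \alpha+1$. A player who buys the edge has cost $\beta$, so $s_\emptyset$ is a SE. Its ratio to the optimum is $(2\alpha+2)/(\alpha+2)$, which tends to 2 as $\alpha$ grows.

As in~\cite{Brandes08}, we prove the upper bounds separately for each type of social optimum. By Theorem~\ref{theo:BHN}(a), the following three theorems cover all parameter values, and together they imply Theorem~\ref{theo:main}.

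\subsection{Star Graph}

\begin{theorem}
  \label{theo:starOpt}
  Let $\alpha \ge 2$ and let $s_Z$ be optimal. Then every SE satisfies $c(s) < 2c(s_Z)$, and $c(s) \le \frac{13}{8}\, c(s_Z)$ if $n \ge 3$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:share} gives
  \begin{equation}
    \label{eq:ratio}
    \frac{c(s)}{c(s_Z)} \le \frac{2\alpha + \frac52 N}{\alpha + 2N} < 2.
  \end{equation}
  Now let $n \ge 3$. For $\alpha \le 2n = 2N+2$ the same lemma yields
  \[
  \frac{13}{8}\,c(s_Z) - c(s) \ge -\frac38 \alpha N + \frac34 N^2 + \frac32 N - 1 \ge \frac34 N - 1 > 0.
  \]
  For $\alpha > 2n$ every component is a tree by Theorem~\ref{theo:DV}, and optimality of $s_Z$ implies $\beta > 2$. By Theorem~\ref{theo:BHN}(c), $G_s$ is either empty or a spanning tree. If it is empty, all players have the same cost, and Lemma~\ref{lem:star} shows $c(s) \le n(\alpha + 2N) = \frac nN c(s_Z) \le \frac32 c(s_Z)$. If it is a tree, Theorem~\ref{theo:tree} and $\alpha > 2n$ give
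  \[
  \frac{13}{8}\,c(s_Z) - c(s) \ge \frac58 \alpha N + \frac{13}{4} N^2 - \frac92 n^2 + 8n > \frac{n+13}{4} > 0. \qedhere
  \]
\end{proof}

For smaller edge prices~(\ref{eq:ratio}) says more. If the star is optimal, the strong price of anarchy is at most $3/2$ for $2 \le \alpha \le n-1$, and at most $5/4 + o(1)$ for $2 \le \alpha = o(n)$.

\subsection{Complete Graph}

For $\alpha < 2$ the optimum is the complete graph or, for small $\beta$, the empty graph. In both cases the pairwise comparison of~\cite{Brandes08} suffices, and we include it for completeness.

\begin{theorem}
  For $\alpha < 2$ every NE satisfies $c(s) \le \max\{3/2,\, 2/\beta\} \cdot c(s^*)$.
\end{theorem}

\begin{proof}
  In any state a pair of players contributes at least $\min\{\alpha+2, 2\beta\}$ to the social cost. In a NE two players in the same component are at distance at most $\alpha+1 < 3$. Hence, a pair contributes $\alpha+2$, 4, or $2\beta$. The second value requires $\alpha \ge 1$, and the third requires $\beta \le \alpha+1$ by Theorem~\ref{theo:BHN}(b). So each contribution is at most $\frac32(\alpha+2)$, which settles the case $\alpha+2 \le 2\beta$. In the other case each contribution is at most $4 = (2/\beta) \cdot 2\beta$.
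\end{proof}

\subsection{Empty Graph}

\begin{theorem}
  Let $\alpha \ge 2$ and let $s_\emptyset$ be optimal. Then every SE satisfies $c(s) < 2c(s_\emptyset)$, and $c(s) \le \frac{13}{8}\, c(s_\emptyset)$ if $\beta \ge 7/4$.
\end{theorem}

\begin{proof}
  Optimality of $s_\emptyset$ means $\alpha - 2 \ge (\beta-2)n$. As $\alpha \ge 2$, this remains true for fewer players. Pairs in different components cost the same in $s$ and in $s_\emptyset$. Hence, we can treat each non-singleton component as a game of its own and assume that $s$ is connected.

  If all buyers remove their edges, each of them has cost $\beta N$. So there is a buyer $v$ with $\alpha + D(v) \le \beta N$. Let $p$ be as in Lemma~\ref{lem:rooted}. Then $D(v) \ge N+p$, and we obtain
  \begin{equation}
    \label{eq:empty}
    \alpha + N + p \le \beta N \qquad \mbox{and} \qquad c(s) \le \beta N^2 + N^2 + \alpha p - \frac{p(p-1)}{2}.
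  \end{equation}
  Since $N^2 + \alpha p \le N(N+\alpha) \le \beta N^2$, it follows that $c(s) \le 2\beta N^2 < 2c(s_\emptyset)$.

  For the second bound we first show $\alpha \le 2n$. Otherwise $G_s$ is a tree, and so some player buys all his incident edges. By~(\ref{eq:degree}) his cost is at least $\alpha + 2N - 1$. He can isolate himself, which implies $\alpha - 1 \le (\beta-2)N$. This contradicts $\alpha - 2 \ge (\beta-2)n$.

  Thus, $a = (\alpha-2)/N$ lies in $[0,2]$. With $x = p/N \in [0,1]$ we get from~(\ref{eq:empty}) that
  \[
  \beta \ge 1 + a + x \qquad \mbox{and} \qquad c(s) \le \beta N^2 + \left(1 + ax - \frac{x^2}{2}\right)N^2 + \frac52 N.
  \]
  We claim that $\Delta = 1 + ax - x^2/2 - 5\beta/8$ is not positive. For $x \ge 5/8$ we use $\beta \ge 1+a+x$ and then $a \le 2$ to get
  \[
  \Delta \le \frac38 + a\left(x - \frac58\right) - \frac58 x - \frac{x^2}{2} \le -\frac{(1-x)(7-4x)}{8} \le 0.
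  \]
  For $x < 5/8$ we use $a \le \beta - 1 - x$ and then $\beta \ge 7/4$ to get
  \[
  \Delta \le 1 - x - \frac32 x^2 + \beta\left(x - \frac58\right) \le -\frac32\left(x - \frac14\right)^2 \le 0.
  \]
  Finally, $\frac52 \le \frac{13}{8}\beta$, and so $c(s) \le \frac{13}{8}\beta N^2 + \frac52 N \le \frac{13}{8}\beta nN$.
\end{proof}

\section{A Lower Bound}
\label{sect:lower}

The equilibria of Janus and de Keijzer~\cite{Janus17} consist of a root and many small stars, whose centers buy the edges to their leaves and to the root. Almost all distances are 4, and a price of $\alpha \ge 2n$ keeps the leaves from buying edges. We add three large stars to this construction. Their leaves are too well placed to join a large coalition, and this allows a price of about $11n/6$. The root buys the edges to two of the large stars, which keeps the other centers from moving to one of them.

\begin{theorem}
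  \label{theo:lower}
  For every $\varepsilon > 0$ there are NCGs with arbitrarily many players whose strong price of anarchy exceeds $139/92 - \varepsilon$. The same holds for the corresponding PCGs with sufficiently large $\beta$.
\end{theorem}

Fix $\delta \in (0,1)$, let $\ell$ be a large integer, and set $M = \ell^2$ and $\alpha = (22+\delta)M$. Asymptotic notation refers to $\ell \to \infty$. The state $s$ is a tree with the following buyers.
\begin{itemize}
\item The root $r$ buys edges to two leaves and to two \emph{large hubs} $g_1$ and $g_2$.
\item Each of $g_1$ and $g_2$ buys edges to $M$ leaves.
\item A third large hub $g_3$ buys edges to $r$ and to $M$ leaves.
\item Each of $9\ell$ \emph{small hubs} buys edges to $r$ and to $\ell - 1$ leaves.
\end{itemize}
Let $H$ be the set of these $9\ell+4$ buyers. We have $n = 12M+6$ and $D(r) = 2N - (9\ell+5)$. By~(\ref{eq:bridge}) the distance sums are as follows, up to an error of $O(\ell)$.
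\begin{center}
  \begin{tabular}{c|c|c|c|c|c}
    $r$ & large hub & small hub & leaf of $r$ & leaf of large hub & leaf of small hub\\ \hline
    $24M$ & $34M$ & $36M$ & $36M$ & $46M$ & $48M$
  \end{tabular}
\end{center}

Suppose for contradiction that $s$ is not a SE of the NCG. Then there is a state $s' \neq s$ in which every player who has changed his strategy has strictly smaller cost. Its graph $G'$ is connected, and we mark all quantities in $s'$ by a prime. Let $X$ be the set of players who buy more edges in $s'$ than in $s$.

\begin{lemma}
  \label{lem:few}
  For large $\ell$ we have $|X| \le 1$ and $X \cap H = \emptyset$.
\end{lemma}

\begin{proof}
  No distance sum can drop by more than $36M + O(\ell) < 2\alpha$. So every $u \in X$ buys exactly one additional edge, and $D'(u) < D(u) - \alpha$. In particular, $G'$ has at most $N + |X| < 2n$ edges. All buyers in $s'$ belong to $H \cup X$.

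  Let $\Gamma(u)$ consist of $u$ and his neighbors in $G'$. Any other vertex within distance 2 of $u$ is a buyer, or some member of $\Gamma(u)$ buys an edge to it. Hence,
  \[
  D'(u) \ge 3N - \deg'(u) - |H| - |X| - \sum_{y \in \Gamma(u)} k'_y.
  \]
  For $u \in X$ we have $D'(u) \le (26-\delta)M + O(\ell)$, and therefore
  \begin{equation}
    \label{eq:cover}
    \deg'(u) + |X| + \sum_{y \in \Gamma(u)} k'_y \ge (10+\delta)M - O(\ell).
  \end{equation}

  Call $u$ \emph{light} if $\deg'(u) \le \sqrt{\ell}$. At most $4n/\sqrt{\ell} = o(M)$ players are not light. By~(\ref{eq:degree}) a light $u \in X$ has $D(u) \ge (46+\delta)M - O(\ell)$, so in $s$ he is a leaf of a small hub. This shows $|X| \le 9M + o(M)$. All players except the large hubs buy at most $\ell+1$ edges in $s'$. Thus, if a light $u \in X$ is adjacent to $j$ large hubs in $G'$, then~(\ref{eq:cover}) gives
  \[
  |X| + jM \ge (10+\delta)M - o(M).
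  \]
  This implies $j \ge 2$ and, as $j \le 3$, also $|X| \ge 7M$. But $u$ buys only one edge, so a large hub buys an edge to him. Hence, $X$ has at most $3(M+2)$ light members, and $|X| \le 3M + o(M)$. This contradiction shows that $X$ has no light member, so $|X| = o(M)$.

  Now there are only $o(M)$ buyers in $s'$, and every player has $\deg'(u) \le k'_u + o(M) \le M + o(M)$. For $u \in X$ inequality~(\ref{eq:degree}) yields $D(u) \ge 45M - o(M)$. Thus, $u \notin H$ and $\deg'(u) = o(M)$. In the sum in~(\ref{eq:cover}) the large hubs contribute at most $3M+1$, the players in $X \cup \{r\}$ contribute $o(M)$, and each small hub contributes at most $\ell$. We conclude that
  \begin{equation}
    \label{eq:many}
    \mbox{every $u \in X$ is adjacent in $G'$ to at least $6\ell$ small hubs.}
  \end{equation}
  The graph $G'$ is a spanning tree plus at most $|X|$ edges. Counting the edges between $X$ and the small hubs gives $6\ell|X| \le (9\ell + |X|) + |X|$, and so $|X| \le 1$.
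\end{proof}

\begin{lemma}
  \label{lem:none}
  For large $\ell$ the set $X$ is empty.
\end{lemma}

\begin{proof}
  Suppose $X = \{w\}$. Then $G'$ has at most one cycle, and at most one player buys fewer edges than in $s$. By~(\ref{eq:many}), at least $6\ell-1$ components of $G' - w$ contain a small hub adjacent to $w$. At least $2(6\ell-1) - |H| = 3\ell-6$ of them contain no second member of $H$. Among these choose a component into which $w$ buys no edge and whose hub $u$ still buys $\ell$ edges.

  As $u$ is the only buyer in this component, it is a star with $\ell$ vertices, attached by the bridge $\{u,w\}$. Moreover, $\deg'(w) \le |H| + 1 = 9\ell+5$, so $D'(w) \ge D(r)$ by~(\ref{eq:degree}). With~(\ref{eq:bridge}) we get
  \[
  D'(u) = D'(w) + n - 2\ell \ge D(r) + n - 2\ell = D(u).
  \]
  So $u$ does not profit, although he has given up his edge to $r$. This is a contradiction.
\end{proof}

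\begin{proof}[Proof of Theorem~\ref{theo:lower}]
  By Lemma~\ref{lem:none} and connectivity, every player buys the same number of edges in $s$ and $s'$, and $G'$ is a tree in which no edge is bought twice. We distinguish two cases.

  \begin{description}
  \item[Case 1:] The root changes his strategy. Then $D'(r) < D(r)$, so $\deg'(r) \ge 9\ell+6$ by~(\ref{eq:degree}). As $r$ buys four edges, all but at most one of the $9\ell+3$ hubs buy an edge to $r$. Also $\deg'(r) \le 9\ell+7$, and thus $D'(r) \ge D(r) - 2$. All vertices are within distance 2 of $r$. For $\deg'(r) = 9\ell+6$ this holds because~(\ref{eq:degree}) must be tight, and for $\deg'(r) = 9\ell+7$ because all hubs are adjacent to $r$.

    Some $g \in \{g_1,g_2\}$ buys an edge to $r$ and has therefore changed his strategy. His children are leaves of $G'$. They buy nothing, because every buyer has at least two edges. So the subtree of $g$ has exactly $M$ vertices, and
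    \[
    D'(g) = D'(r) + n - 2M \ge D(r) + n - 2(M+1) = D(g).
    \]
    Hence, $g$ does not profit, a contradiction.

  \item[Case 2:] The root keeps his strategy. Then $G'$ contains the path $P = (g_1,r,g_2)$. Let $F$ consist of $g_3$ and the small hubs. In a tree, charge the distance from $u$ to each vertex to the buyer of the last edge on the path to this vertex. This gives
    \begin{equation}
      \label{eq:charge}
      D(u) = N + \sum_{y \in H \setminus \{u\}} \big(k_y \dist(u,y) - e_y\big),
    \end{equation}
    where $e_y = 1$ if $y$ buys the first edge on his path to $u$, and $e_y = 0$ otherwise. The formula holds in both $s$ and $s'$. For $u \in F$ in state $s$, the vertices of $P$ contribute $4M+4$ in total, and every other $y \in F$ contributes $2k_y - 1$.

    Let $d$ be the distance of $u \in F$ from $P$ in $G'$. If the closest vertex of $P$ is $g_1$ or $g_2$, then $P$ contributes at least $2M(d+1) + 4d + 2$. If it is $r$, then $P$ contributes $2M(d+1) + 4d - e_r$, where $e_r = 0$ for $d=1$. So the contribution of $P$ is at least $4M+4$ for $d = 1$ and at least $6M+7$ for $d \ge 2$. The contribution of $y \in F$ can decrease only if $y$ becomes adjacent to $u$, and then by at most $k_y \le M+1$.

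    Choose $u \in F$ with maximum $d$. He has at most one neighbor in $F$. If $d \ge 2$, then $u$ has changed his strategy, but $D'(u) - D(u) \ge (2M+3) - (M+1) > 0$. Hence, all members of $F$ are adjacent to $P$. As $G'$ is a tree, no two of them are adjacent. So none of them profits, and none of them has changed his strategy. The subtree on $H$ and the buyers of its edges are then the same in $s$ and $s'$. By~(\ref{eq:charge}), $g_1$ and $g_2$ do not profit either. This means $s' = s$, a contradiction.
  \end{description}

  Thus, $s$ is a SE of the NCG for large $\ell$. It is also a SE of the PCG if $\beta$ exceeds all individual costs in $s$, because then nobody profits in a disconnected state. Finally, as $\ell \to \infty$,
  \[
  \frac{c(s)}{c(s^*)} \ge \frac{c(s)}{c(s_Z)} \longrightarrow \frac{12(22+\delta) + 9 \cdot 48 + 3 \cdot 46}{12(22+\delta) + 12 \cdot 24} = \frac{139 + 2\delta}{92 + 2\delta}.
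  \]
  Choosing $\delta$ small enough proves the theorem.
\end{proof}

\section{Conclusions}
\label{sect:conclude}

We have shown that the supremum of the strong price of anarchy over all PCGs is 2. For the NCG, and for PCGs with $n \ge 3$ and $\beta \ge 7/4$, it lies between $139/92 \approx 1.511$ and $13/8 = 1.625$. We have not determined the exact value for these classes. When the star is optimal, our estimates approach $13/8$ only for $\alpha$ close to $2n$, so this is the range in which further progress on the upper bound has to be made. For $\beta < 7/4$ and an empty optimum we have only the general bound of 2, and it is open whether $13/8$ holds there as well. Finally, our arguments rely on large coalitions and do not decide the constant penalty conjecture of~\cite{Brandes08} for Nash equilibria.

\end{document}
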